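# Optimal complexity of scale-invariant pre-training and variational Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahamsen, Ding, Goldshlager and Lin proved, under fourth-moment conditions, that $O(\epsilon^{-4})$ samples suffice to reach an $\epsilon$-stationary point in scale-invariant pre-training and in variational Monte Carlo (VMC). We show that the optimal dimension-free bound under their conditions is $\Theta(\epsilon^{-7/2})$ for both problems. The two problems separate when fourth moments are relaxed to $q$-th moments, $2\le q\le4$. The optimal exponent for pre-training is $3/2+q/(q-2)$, and no dimension-free bound exists at $q=2$. For VMC with access to the gradient of the local energy, it is $3+2/q$. The lower bounds hold for all randomized algorithms and count only distinct configurations. The VMC lower bound holds for every molecular Hamiltonian.

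## 1. Introduction

Neural network calculations of electronic ground states usually have two phases [2]. A parameterized wave function $\psi_\theta$ is first fitted to a simple reference state, and its energy is then minimized by VMC. The norm of $\psi_\theta$ is a high-dimensional integral that cannot be computed, so it is natural to use losses that depend only on the line spanned by $\psi_\theta$.

Abrahamsen, Ding, Goldshlager and Lin [1] introduced such a loss for pre-training and analyzed stochastic gradient descent (SGD) in both phases. Their conditions bound some quantities in fourth moment and others, including the Hessian of $\psi_\theta$, in second moment. They obtain an $\epsilon$-stationary point from $O(\epsilon^{-4})$ samples, independently of the number of parameters.

We determine how far this rate can be improved, and what it costs to replace the fourth moments by $q$-th moments. The optimal number of samples and evaluations is $\Theta(\epsilon^{-\kappa})$, with $\kappa$ as follows.

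| | $q=4$, as in [1] | $2<q<4$ | $q=2$ |
|---|---|---|---|
| Pre-training | $7/2$ | $3/2+q/(q-2)$ | no finite bound |
| VMC | $7/2$ | $3+2/q$ | $4$ |

For $q<4$, the VMC algorithm also evaluates the parameter gradient of the local energy. All other entries use only the access assumed in [1]. Below four moments, the supervised phase is therefore the harder one in the worst case. Its extra cost comes entirely from the unknown norm (Remark 4.7).

The main work is in the lower bounds. An algorithm can keep an informative configuration and evaluate the wave function there at all later parameters, and the construction must make this useless. Our examples are not neural networks, and their number of parameters is more than exponential in $1/\epsilon$. They settle which dimension-free bounds follow from the moment conditions.

### 1.1. Related works

Li, Chen, Chen and Wen [3] analyze SGD for VMC with Markov chain samples. Trail [4] observed that nodes give the local energy heavy tails. Grohs and Nobile [5] prove that its third moment is generically infinite for Slater–Jastrow wave functions, which makes the range $q<3$ relevant. Their clipped method uses $O(\epsilon^{-2-p/(p-1)})$ samples when the standard gradient estimator has $p$ moments. It does not differentiate the local energy.

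#### 1.1.1. Variance reduction

Our upper bounds adapt the normalized SPIDER method [8], using correlated sampling [6] and, for $q<4$, a gradient estimator of the kind used in [7]. Fradin, Sadiev, Condat and Richtárik [11] obtain the rate $\epsilon^{-2-p/(s(p-1))}$ for abstract stochastic gradients that have $p$ moments and are Lipschitz in $s$-th moment. Our exponents agree with this formula for $1/s=1/2+1/q$, with $p=q/2$ in pre-training and $p=2$ in VMC. Their lower bound concerns zero-respecting algorithms and an abstract oracle, so it does not apply to the problems here. Paczolay et al. [12] prove lower bounds of order $\epsilon^{-3}$ and $\epsilon^{-4}$ for the related policy gradient problem, in a model that hides states and actions.

#### 1.1.2. Lower bound techniques

We use a chain of hidden directions, as in Carmon et al. [9], and disclose each direction only on a rare event, as in Arjevani et al. [10]. These works control distant queries by adding a quadratic term. Our losses are bounded on all of parameter space, so we use a random folding instead.

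Chen et al. [13] prove lower bounds with sample reuse for general stochastic objectives, up to a logarithmic factor. Our treatment of reuse borrows from fingerprinting codes [14, 16] and from their use in adaptive data analysis [15], where samples that have influenced an answer are traced and disabled. The soft maximum in Appendix B is a smooth version of the potential behind sparsemax [17].

## 2. Variational Monte Carlo

All functions are real. The symbols $\nabla$ and $\nabla^2$ denote derivatives in $\theta\in\mathbb R^d$, and matrices carry the operator norm. Let $H$ be a self-adjoint Hamiltonian. The Born density, local energy and score are
$$p_\theta=\psi_\theta^2/\|\psi_\theta\|^2,\qquad e=H\psi_\theta/\psi_\theta,\qquad o=\nabla\psi_\theta/\psi_\theta .$$
We assume that $\psi_\theta\ne0$ almost everywhere. As in [1], all functions are smooth in $\theta$, and differentiation commutes with $H$ and with integration.

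**Problem 2.1 (VMC).** Find an approximate stationary point of $L(\theta)=\langle\psi_\theta,H\psi_\theta\rangle/\|\psi_\theta\|^2$, given exact samples from $p_\theta$ and evaluations of $\psi_\theta(x)$, $\nabla\psi_\theta(x)$ and $H\psi_\theta(x)$ at any $(\theta,x)$.

An *extended* evaluation also returns $\nabla H\psi_\theta(x)$. The gradient of the energy is $\nabla L=\Phi(I)$, where $I=(I_0,I_1,I_2,I_3)$ and
$$I=\int\big(\psi^2,\ \psi H\psi,\ \psi\nabla\psi,\ (H\psi)\nabla\psi\big),\qquad \Phi(I)=\frac{2I_3}{I_0}-\frac{2I_1I_2}{I_0^2}.\tag{1}$$

A *molecular Hamiltonian* is an operator $-\frac12\Delta_x+V$ on antisymmetric functions of $N_e\ge1$ electrons, where $V$ is the sum of the electron–electron and electron–nucleus Coulomb terms. The hydrogen atom is an example.

## 3. Supervised pre-training

Let $\rho$ be a probability measure and $\varphi$ a target function. In this problem, norms and inner products are taken with respect to $\rho$.

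**Problem 3.1 (Pre-training).** Find an approximate stationary point of $L(\theta)=-\langle\varphi,\psi_\theta\rangle/\|\psi_\theta\|$, given samples from $\rho$ and evaluations of $\varphi(x)$, $\psi_\theta(x)$ and $\nabla\psi_\theta(x)$ at any $(\theta,x)$.

Again $\nabla L=\Phi(I)$, now with
$$I=\int\big(\psi^2,\ \varphi\psi,\ \psi\nabla\psi,\ \varphi\nabla\psi\big)\,d\rho,\qquad \Phi(I)=\frac{I_1I_2}{I_0^{3/2}}-\frac{I_3}{I_0^{1/2}}.\tag{2}$$

### 3.1. Algorithms and their cost

In both problems, a *call* is one sample or one evaluation. An algorithm may be adaptive and randomized, and may use any measurable computation between calls. It may know $d$, and $H$ or $(\rho,\varphi)$. Its queries and its output $\hat\theta$ may lie anywhere in $\mathbb R^d$. It is *$\epsilon$-accurate* on an instance if $\mathbb E|\nabla L(\hat\theta)|\le\epsilon$.

An algorithm has *budget* $(N_0,N)$ if it makes at most $N$ calls, of which at most $N_0$ are samples or evaluations at a configuration not seen before. Our lower bounds on $N_0$ hold for every finite $N$. In particular, they bound the total number of calls.

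## 4. Theoretical results

Fix $q\in[2,4]$ and define $s\in[1,4/3]$ by $1/s=1/2+1/q$. At $q=4$, Conditions 4.1 and 4.4 below are the moment assumptions of [1].

### 4.1. Complexity of VMC

**Condition 4.1.** For every $\theta$, the following norms with respect to $p_\theta$ are at most $C_\psi$:
$$\|e\|_q,\qquad \|o\|_q,\qquad \|\nabla H\psi_\theta/\psi_\theta\|_2,\qquad \|\nabla^2\psi_\theta/\psi_\theta\|_2 .$$

Let $X,X',X''$ be independent samples from $p_\theta$. We estimate the gradient by
$$Y(\theta)=2(\nabla H\psi_\theta/\psi_\theta)(X)-2e(X')o(X).$$
For $q=4$ we replace the first term by $2e(X)o(X)$, which avoids extended evaluations.

To estimate the change in the gradient from $\theta$ to $\theta'$, let $r,\dot e,\dot o$ be the increments of $\psi,H\psi,\nabla\psi$, each divided by $\psi_\theta$. Set
$$(\Delta_0,\Delta_1,\Delta_2,\Delta_3)=(2r,\ re+\dot e,\ ro+\dot o,\ \dot eo+e\dot o)(X),$$
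$$D(\theta,\theta')=2\Delta_3-2e(X')\Delta_2-2o(X')\Delta_1+e(X')\big(4o(X'')-2o(X')\big)\Delta_0 .$$

**Lemma 4.2.** Under Condition 4.1, there is $C$ depending only on $C_\psi$ such that $\mathbb EY=\nabla L(\theta)$ and $\|Y\|_2\le C$. If $|\theta'-\theta|\le\eta\le1$, then
$$\|D\|_s\le C\eta,\qquad |\mathbb ED-\nabla L(\theta')+\nabla L(\theta)|\le C\eta^2 .$$

**Algorithm 1.** Input: initial point $\theta_0$, step size $\eta$, batch size $n$ and epoch length $k$. Let $M=\lceil\eta^{-2}\rceil$. For $m=0,\dots,M-1$:

1. If $k$ divides $m$, let $\bar Y_m$ be the mean of $n$ fresh copies of $Y(\theta_m)$.
2. Otherwise, let $\bar Y_m$ be $\bar Y_{m-1}$ plus the mean of $\lceil n/k\rceil$ fresh copies of $D(\theta_{m-1},\theta_m)$.
3. Set $G_m=\bar Y_m$.
4. Set $\theta_{m+1}=\theta_m-\eta G_m/|G_m|$, with no move if $G_m=0$.

Output one of $\theta_0,\dots,\theta_{M-1}$ uniformly at random.

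**Theorem 4.3.** Let $2\le q\le4$.

(a) Under Condition 4.1, take $n=\lceil\eta^{-2}\rceil$, $k=\lceil\eta^{2/q-1}\rceil$, and $\eta$ a sufficiently small multiple of $\epsilon\le1$. Then Algorithm 1 is $\epsilon$-accurate and makes $O(\epsilon^{-3-2/q})$ calls. The constants depend only on $C_\psi$. Extended evaluations are needed only if $q<4$.

(b) For every molecular Hamiltonian there are $c,C_*>0$ with the following property. For every $\epsilon<c$ and every $N$, there is $d$ such that each algorithm with budget $(c\epsilon^{-3-2/q},N)$ fails to be $\epsilon$-accurate on some antisymmetric $\psi_\theta$ satisfying Condition 4.1 with $C_\psi=C_*$. This holds even with extended evaluations.

Lemma 4.2 and part (a) are proved in Appendix A. Part (b) is proved in Appendix D.

### 4.2. Complexity of scale-invariant pre-training

**Condition 4.4.** The target satisfies $|\varphi|\le C_\psi$. For every $\theta$, the norms $\|\psi_\theta\|_q$, $\|\nabla\psi_\theta\|_q$ and $\|\nabla^2\psi_\theta\|_2$ are at most $C_\psi\|\psi_\theta\|_2$.

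For pre-training, Algorithm 1 tracks the four integrals in (2). Let $Y(\theta)$ be their integrand at $X\sim\rho$, and let $D(\theta,\theta')=Y(\theta')-Y(\theta)$ with a common $X$. In step 3, set $G_m=\Phi(\bar Y_m)$ if the first component of $\bar Y_m$ is positive, and $G_m=0$ otherwise.

**Theorem 4.5.** Let $2<q\le4$ and $\kappa=\frac32+\frac q{q-2}$.

(a) Under Condition 4.4, take $n=\lceil\eta^{-q/(q-2)}\rceil$, $k=\lceil\eta^{-1/2}\rceil$, and $\eta$ a sufficiently small multiple of $\epsilon\le1$. Then the algorithm is $\epsilon$-accurate and makes $O(\epsilon^{-\kappa})$ calls. The constants depend only on $C_\psi$ and $q$.

(b) Let $\rho$ be Lebesgue measure on $[0,1]$ and $\varphi=\mathbf 1_{[0,1/2]}$. There are absolute constants $c,C_*>0$ with the following property. For every $\epsilon<c$ and every $N$, there is $d$ such that each algorithm with budget $((c/\epsilon)^\kappa,N)$ fails to be $\epsilon$-accurate on some positive $\psi_\theta$ satisfying Condition 4.4 with $C_\psi=C_*$. Moreover, $\frac12\le\|\psi_\theta\|^2\le2$ for all $\theta$.

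The two parts are proved in Appendices A and C.

**Corollary 4.6.** Suppose $C_\psi\ge C_*$. A dimension-free bound $O(\epsilon^{-4})$ for pre-training is attainable exactly when $q\ge10/3$. For $q=2$ and any fixed $\epsilon<c$, no number of calls suffices for all $d$.

*Proof.* The inequality $\kappa\le4$ is equivalent to $q\ge10/3$. Every instance in Theorem 4.5(b) also satisfies the condition for $q=2$ with the same constant, and $\kappa\to\infty$ as $q\downarrow2$. ∎

**Remark 4.7.** The pre-training theorem of [1] assumes an estimate of $\|\psi_\theta\|$ that is almost surely correct within a constant factor. Part (a) needs no such estimate. Part (b) shows that having one does not improve the exponent. By contrast, suppose $\|\psi_\theta\|\equiv1$. Then $-\varphi\nabla\psi_\theta$ is an unbiased, mean-square Lipschitz gradient estimator with bounded variance, so $O(\epsilon^{-3})$ calls suffice even for $q=2$ [8].

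### 4.3. The hard family

We first explain the exponent $7/2$ informally. On a set of probability $\delta^4$, Condition 4.4 with $q=4$ allows $\psi$ and $\nabla\psi$ of size $\delta^{-1}$ and a Hessian of size $\delta^{-2}$. This set contributes $\epsilon=\delta^2$ to the gradient of the norm, in a direction that can change after a step of length $\delta$. Each step changes the loss by $\delta^3$, so there is room for $\delta^{-3}$ steps. If each requires a new rare configuration, the total cost is $\delta^{-7}$.

The following proposition forces the algorithm to use new configurations.

**Proposition 4.8.** There are absolute constants $c_0,C_0>0$ such that, for all positive integers $T,N$, there exist $d,R$ and random smooth functions $B,f_1,\dots,f_R:\mathbb R^d\to\mathbb R$ with these properties.

(i) For every realization and every $\theta$,
$$|B|\le C_0T,\qquad |\nabla B|\le C_0\sqrt T,\qquad \|\nabla^2B\|\le C_0,$$
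$$|f_\ell|\le1,\qquad \frac1R\sum_\ell\big(|\nabla f_\ell|^4+\|\nabla^2f_\ell\|^2\big)\le C_0 .$$

(ii) Let a query at $\theta$ return the value and gradient of $B$, and also those of $f_\ell$ if a *label* $\ell$ is specified. Put $F=B+R^{-1}\sum_\ell f_\ell$. Any randomized algorithm that makes at most $N$ queries and uses fewer than $T$ distinct labels outputs a point with $|\nabla F|\ge c_0$ with probability at least $3/4$.

The proof is in Appendix B. The function $F$ is a chain of $T$ hidden directions. A query discloses only noisy copies of the $j$-th direction, each carrying the fingerprint of a set of $j$ labels. To advance, the algorithm must correlate with one of these fingerprints, and doing so switches off the corresponding $f_\ell$. The next direction then requires a further label.

## 5. Conclusion

Under the conditions of [1], the exponent $4$ can be lowered to $7/2$ in both phases of training, and no further. With fewer moments, the symmetry of the Hamiltonian keeps the VMC exponent at most $4$, while the pre-training exponent diverges.

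Three questions remain open. We do not know whether the lower bounds hold with polynomially many parameters. We have not determined the exponents for $q>4$. For $q<4$, we have not determined the complexity of VMC without extended evaluations.

## Appendix A. Proofs of the upper bounds

In this appendix, $C$ depends only on $C_\psi$.

**Lemma A.1.** Under either condition, $|L|\le C$, $|\nabla L|\le C$, and $\nabla L$ is $C$-Lipschitz. If $\|\psi_\theta\|=1$, then on the unit ball around $\theta$ we have $I_0\ge1/C$ and $|I|\le C$. On this ball, $\psi$, $\nabla\psi$ and, in VMC, $H\psi$ are $C$-Lipschitz as maps into $L^2$.

*Proof.* Cauchy–Schwarz gives $|\nabla I_0|\le2C_\psi I_0$, so $I_0$ is bounded above and below on the ball. The condition then bounds the derivatives of the listed functions in $L^2$. Integrating along segments gives the Lipschitz bounds.

The components of $I$ are inner products of these functions and $\varphi$, so $I$ is bounded and Lipschitz on the ball. On $\{I_0\ge1/C,\ |I|\le C\}$, the map $\Phi$ and its first two derivatives are bounded independently of $d$. This gives the claims about $L$ near $\theta$, and scale invariance gives them everywhere. ∎

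*Proof of Lemma 4.2.* Normalize $\|\psi_\theta\|=1$. Symmetry of $H$ gives $\mathbb E[\nabla H\psi/\psi]=\mathbb E[eo]=I_3$, so $Y$ is unbiased. Its second moment is bounded by independence, together with Hölder's inequality when $q=4$.

By Lemma A.1, $r,\dot e,\dot o$ have $L^2(p_\theta)$ norms at most $C\eta$. Hölder's inequality gives $\|\Delta_i\|_s\le C\eta$. Also $\|eo\|_s\le C$, since $s\le q/2$. Independence now gives $\|D\|_s\le C\eta$.

The difference between $I_i(\theta')-I_i(\theta)$ and $\mathbb E\Delta_i$ is an inner product of two increments, so it is at most $C\eta^2$. At $I_0=1$,
$$d\Phi=2\,dI_3-2I_1\,dI_2-2I_2\,dI_1+(4I_1I_2-2I_3)\,dI_0 .$$
Thus $\mathbb ED=d\Phi[\mathbb E\Delta]$, and Taylor's theorem bounds the bias. ∎

*Proof of Theorems 4.3(a) and 4.5(a).* For real martingale differences and $1\le p\le2$, the inequality of [18] states that
$$\mathbb E\Big|\sum_iZ_i\Big|^p\le2\sum_i\mathbb E|Z_i|^p.\tag{3}$$
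It extends to vectors by taking inner products with an independent standard Gaussian vector and averaging.

Condition on the start of an epoch, and rescale $\psi$ to have norm one there. This changes neither $L$ nor $G_m$. The epoch stays in the unit ball around its starting point. The vector $\bar Y_m$ estimates $\nabla L(\theta_m)$ in VMC and $I(\theta_m)$ in pre-training. We claim that its mean error is at most $C\eta$.

In VMC, the initial batch has mean error at most $Cn^{-1/2}\le C\eta$. In pre-training, $\|Y\|_{q/2}\le C$, so (3) gives mean error at most $Cn^{2/q-1}\le C\eta$.

In both problems, $\|D\|_s\le C\eta$ conditionally on the past. For pre-training this holds because the increment of each product is a sum of terms with one $L^q$ factor and one $L^2$ increment. Put $n'=\lceil n/k\rceil$. By (3), the centered increments contribute at most
$$C\eta\,(kn')^{1/s}/n'\le C\eta\,k\,n^{1/s-1}\le C\eta,$$
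since both parameter choices satisfy $kn^{1/s-1}\le2$. The accumulated bias is zero in pre-training and at most $Ck\eta^2\le C\eta$ in VMC. This proves the claim.

Let $E_m=\min\{|G_m-\nabla L(\theta_m)|,\ |\nabla L(\theta_m)|\}$. In pre-training, $E_m\le C|\bar Y_m-I(\theta_m)|$. Indeed, $\Phi$ is Lipschitz within a fixed distance of $I(\theta_m)$, and beyond that distance we use $E_m\le C$. Hence $\mathbb EE_m\le C\eta$ in both problems.

The inner product of $\nabla L(\theta_m)$ with $G_m/|G_m|$ is at least $|\nabla L(\theta_m)|-2E_m$. Therefore
$$L(\theta_{m+1})\le L(\theta_m)-\eta|\nabla L(\theta_m)|+2\eta E_m+C\eta^2,$$
and this also holds if $G_m=0$. Summing gives $\mathbb E|\nabla L(\hat\theta)|\le C/(\eta M)+C\eta\le C\eta$. The number of calls is $O(Mn/k)$, which gives both rates. ∎

## Appendix B. Proof of Proposition 4.8

In this appendix, $C$ is absolute. Fix a smooth nondecreasing function $\chi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Set
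$$\tau=\frac{2^{-T}}8,\qquad \omega=\frac{\tau}{100(N+1)2^{N+T}},\qquad R=\lceil4T\,8^T\omega^{-4}\rceil,$$
and draw $\tau_*$ uniformly from $[2\tau,3\tau]$.

### B.1. A soft maximum that ignores small entries

Let $g$ vanish on $(-\infty,0]$ and satisfy $g''(x)=\chi(x/\tau)$. Then $g\ge0$ and $g'(x)\ge x_+-\tau$. For a nonempty finite family $y=(y_i)$, define
$$\operatorname{smax}(y)=\min_\nu\Big\{\nu+\sum_ig(y_i-\nu)\Big\}.$$
The unique minimizer solves $\sum_ig'(y_i-\nu)=1$ and is smooth in $y$ by the implicit function theorem. The gradient of smax is the probability vector $(g'(y_i-\nu))_i$. Its Hessian is $\operatorname{diag}(\mu)-\mu\mu^\top/\sum_i\mu_i$, with $\mu_i=g''(y_i-\nu)$, and has norm at most $1$.

Thus smax is monotone and commutes with adding a common constant to all entries. Deleting entries cannot increase it. Taking $\nu=\max y$ gives the upper bound below, and $g'(y_i-\nu)\le1$ at the minimizer gives the lower bound:
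$$\max y-2\le\operatorname{smax}(y)\le\max y.\tag{4}$$

We also use the following *deletion rule*. Suppose that $y_i<c$ for $i\notin J$ and $\sum_{i\in J}g'(y_i-c)>1$. Then $\operatorname{smax}(y)=\operatorname{smax}(y|_J)$ in a neighborhood of $y$. Indeed, both minimizers exceed $c$, and the two objectives agree for $\nu>c$.

### B.2. The chain

The variables are $t_1,\dots,t_T$ and $z_S$, where $S\subset[R]$ and $1\le|S|\le T$. Let $\bar d$ be their total number, and put $y_S=t_{|S|}+z_S$. Define
$$\xi_j^\pm=\operatorname{smax}(\pm y_S:|S|=j),\qquad \xi_0^\pm=8,$$
$$\zeta^\pm_{j,\ell}=\operatorname{smax}(\pm y_S+y_{S\cup\{\ell\}})-\operatorname{smax}(\pm y_S)\quad(j\ge2),\qquad \zeta^\pm_{1,\ell}=y_{\{\ell\}}.$$
Both families in $\zeta^\pm_{j,\ell}$ are indexed by the sets with $|S|=j-1$ and $\ell\notin S$. For $1\le j\le T$, let
$$\pi_j^\pm=\chi(\xi_{j-1}^\pm-6)\Big[1-\chi\Big(\sum_{i\ge j}\big(\chi(\xi_i^+-5)^2+\chi(\xi_i^--5)^2\big)\Big)\Big],$$
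and put
$$h_\ell=\frac12\sum_{j=1}^T\sum_\pm\pi_j^\pm\tanh\zeta_{j,\ell}^\pm .$$
The *gate* of label $\ell$ is
$$\Gamma_\ell=1-\chi\Big(\sum_{S\ni\ell}\chi\big(\tfrac{|z_S|-\tau_*}{\omega}\big)^2\Big)\Big[1-\chi\Big(\sum_S\chi\big(\tfrac{|z_S|-\tau}{\tau}\big)^2-2^T\Big)\Big].$$
Finally, with $\sigma(x)=\int_{-\infty}^x\chi(r-4)\chi(8-r)\,dr$, set
$$\bar B=C_1\sum_{j=1}^T\big(\sigma(\xi_j^+)-\sigma(\xi_j^-)\big),\qquad \bar f_\ell=\Gamma_\ell h_\ell,\qquad \bar F=\bar B+\frac1R\sum_\ell\bar f_\ell .$$

**Lemma B.1.** For a suitable absolute constant $C_1$, the functions $\bar B,\bar f_\ell$ satisfy the bounds of Proposition 4.8(i) in the variables $(t,z)$. Moreover, $|\nabla\bar F|\ge c_1:=\frac14\operatorname{sech}^27$ whenever $\xi_T^+,\xi_T^-\le7$.

*Proof.* **Derivative bounds.** The variables $t_j$ can be pulled out of every soft maximum, and $S\mapsto S\cup\{\ell\}$ is injective on sets not containing $\ell$. Hence each $\xi$ and $\zeta$ has gradient and Hessian bounded by $C$. Different levels $j$ of $\bar B$ use disjoint variables, which gives the bounds on $\bar B$.

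Consider a sum $\Sigma=\sum_i\gamma_i^2$, where $0\le\gamma_i\le1$, $|\nabla\gamma_i|\le\Lambda$ and $\|\nabla^2\gamma_i\|\le\Lambda^2$. Suppose the variables are split into blocks, each $\gamma_i$ uses one block, and each block is used at most twice. Then $|\nabla\Sigma|^2\le8\Lambda^2\Sigma$ and $\|\nabla^2\Sigma\|\le8\Lambda^2$. For $c\ge0$ it follows that
$$|\nabla\chi(\Sigma-c)|^2+\|\nabla^2\chi(\Sigma-c)\|\le C\Lambda^2(1+c).\tag{5}$$
In particular, each $\pi_j^\pm$ has first and second derivatives bounded by $C$.

If $\pi_j^\pm\ne0$, then $\xi_{j-1}^\pm>6$, so $\pi_i^+=\pi_i^-=0$ for $i<j$. Thus at most one level contributes to $h_\ell$ at any point. The derivatives of $\pi_j^\pm$ vanish wherever it does. Hence $|h_\ell|\le1$, and $h_\ell$ has gradient and Hessian bounded by $C$. Choose $C_1\ge1+\sup|\nabla h_\ell|$.

By (5), $|\nabla\Gamma_\ell|^2+\|\nabla^2\Gamma_\ell\|\le C2^T\omega^{-2}$. Near any given point, all but $T(2^T+1)$ gates are identically $1$. To see this, consider the sum inside the square bracket of $\Gamma_\ell$. If it exceeds $2^T+1$, the bracket vanishes nearby. Otherwise at most $2^T+1$ sets have $|z_S|\ge2\tau$, and labels outside their union have gate $1$ nearby. The choice of $R$ now gives the averaged derivative bound. It also shows that at least half the gates equal $1$.

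**Gradient lower bound.** The gates do not depend on $t$, and
$$\partial_{t_j}\bar B=C_1\big(\sigma'(\xi_j^+)+\sigma'(\xi_j^-)\big)\ge0 .$$
If some $\xi_j^\pm$ lies in $[5,7]$, this derivative is at least $C_1$, so $\partial_{t_j}\bar F\ge1$.

Otherwise all the $\pi$ are locally constant. Let $j-1<T$ be the largest index with $\max_\pm\xi_{j-1}^\pm>7$. Then $\pi_j^+=1$ or $\pi_j^-=1$. By (4), $|y_S|\le7$ for $|S|=j$, and monotonicity of smax gives $|\zeta_{j,\ell}^\pm|\le7$. Since $\partial_{t_j}\zeta_{j,\ell}^\pm=1$, we get $\partial_{t_j}h_\ell\ge\frac12\operatorname{sech}^27$ for every $\ell$. At least half the gates equal $1$, so $\partial_{t_j}\bar F\ge c_1$. ∎

### B.3. What a query discloses

Let $K\subset[R]$ with $|K|<T$. Call $(t,z)$ *$K$-regular* if:

- **(R1)** $|z_S|<\tau$ whenever $S\not\subset K$;
- **(R2)** $\big|2t_j-\sum_{S\subset K,\,|S|=j}z_S\big|<\tau$ for every $j$;
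- **(R3)** $|z_S|\notin[\tau_*,\tau_*+\omega]$ whenever $S\subset K$.

Define $\bar B^K$, and $h_\ell^K$ for $\ell\in K$, by restricting every soft maximum to $S\subset K$. A $\xi$ or $\zeta$ whose family becomes empty is replaced by $0$. These functions depend only on $(y_S)_{S\subset K}$ and do not involve $\tau_*$.

**Lemma B.2.** Near a $K$-regular point, each gate is identically $0$ or $1$, and $\bar B=\bar B^K$. If $\ell\in K$ has gate $1$, then also $h_\ell=h_\ell^K$ nearby. At the point itself, $|\nabla\bar F|\ge c_1$.

*Proof.* By (R1), the square bracket in $\Gamma_\ell$ is locally $1$. By (R1) and (R3), the gate is then locally constant. It equals $1$ if $|z_S|<\tau_*$ for all $S\ni\ell$, and $0$ otherwise.

Fix $j\ge1$. We treat the sign $+$; the other sign is symmetric. If $\xi_j^+<4$, then both it and its restriction are below $4$ nearby. They enter the formulas only through functions that vanish below $4$, and $\zeta_{j+1,\ell}^+$ has coefficient zero. Restricting these quantities therefore changes nothing.

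Suppose $\xi_j^+\ge4$, and let $Z=\sum_{S\subset K,\,|S|=j}(z_S)_+$. By (4), (R1) and (R2),
$$4\le t_j+\max_{|S|=j}z_S\le\tfrac32(Z+\tau),$$
so $Z\ge2$. Consider the soft maximum in $\xi_j^+$. If $j<T$ and $\ell\in K$ has gate $1$, consider also the two in $\zeta_{j+1,\ell}^+$. After the common $t$ terms are removed, their entries are $z_S$ or $z_S+z_{S\cup\{\ell\}}$.

Entries with $S\not\subset K$ are below $2\tau$. An entry with $S\subset K$ is at least $z_S-3\tau$, so
$$g'(\text{entry}-2\tau)\ge(z_S)_+-6\tau .$$
Sets omitted from $\zeta_{j+1,\ell}^+$ because they contain $\ell$ have $(z_S)_+-6\tau<0$. In each family, the sum over the entries with $S\subset K$ is therefore at least $Z-6\tau2^T>1$. The deletion rule gives the local identities.

Finally, no subset of $K$ has size $T$. Hence $\xi_T^\pm\le2\tau$, and Lemma B.1 applies. ∎

### B.4. Fingerprints and folding

We choose the remaining parameters in this order: a small $\lambda>0$, then $\beta=1/(32\bar d)$ and an integer $W$ with $W^\beta\ge4^{N+1}$, and finally a large $d$.

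Draw $u_1,\dots,u_T$ independently and uniformly from $[-1,1]^d$. Given these, draw vectors $w_S\in\{\pm1\}^d$ with all entries independent and $\mathbb E[w_S\mid u]=u_{|S|}$. Define the linear map $Av=(t,z)$ by
$$t_j=\frac{\langle u_j,v\rangle}{\sqrt d},\qquad z_S=\frac{\langle w_S-u_{|S|},v\rangle}{\sqrt d}.$$
Then $y_S=\langle w_S,v\rangle/\sqrt d$. By the law of large numbers, $AA^\top$ tends in probability to a diagonal matrix with entries $1/3$ and $2/3$. For large $d$, with probability at least $0.99$,
$$\tfrac14\,\mathrm{Id}\preceq AA^\top\preceq\mathrm{Id}.\tag{6}$$
The entries of $A$ are bounded by $2/\sqrt d$, so for every vector $\gamma$,
$$|(A^\top\gamma)_i|\le2\sqrt{\bar d/d}\;|\gamma|.\tag{7}$$

Let $\operatorname{tri}$ be the convolution of $\operatorname{dist}(\cdot,2W\mathbb Z)$ with a fixed smooth even probability density supported in $[-\frac14,\frac14]$. Draw independent uniform shifts $a_i\in\{0,\dots,2W-1\}$, and put
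$$v_i(\theta)=\frac\lambda W\operatorname{tri}\Big(\frac{W\theta_i}\lambda+a_i\Big).$$
Then $0\le v_i\le\lambda$, $|v_i'|\le1$ and $|v_i''|\le CW/\lambda$. Call $i$ a *corner* of $\theta$ if the argument of tri is within $1/4$ of $W\mathbb Z$. At all other coordinates, tri equals the distance function and $v_i'=\pm1$.

*Proof of Proposition 4.8.* Set $B(\theta)=\bar B(Av(\theta))$ and $f_\ell(\theta)=\bar f_\ell(Av(\theta))$. On the event (6), this composition does not increase gradient norms. By (7), it adds at most $C(W/\lambda)\sqrt{\bar d/d}$ times the gradient norm to the Hessian norm. This is at most $1$ for large $d$, so (i) follows from Lemma B.1. We analyze these functions on the whole probability space, and at the end replace them by zero where (6) fails.

For (ii), fix the algorithm's random seed. We may assume that on every sequence of responses it makes exactly $N$ queries and uses fewer than $T$ labels. Regard its output as a last point $\theta_{N+1}$, without a label. Let $K_m$ be the set of labels used up to and including query $m$.

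For $b\in\{0,1\}^N$, define the *$b$-run* by answering query $m$ using $\bar B^{K_m}$ and $b_mh_\ell^{K_m}$ in place of $\bar B$ and $\bar f_\ell$. We show that with probability at least $0.97$, in all $b$-runs simultaneously, every $Av(\theta_m)$ is $K_m$-regular and the output has fewer than $\beta d$ corners.

**Conditions (R1) and (R2).** Fix $b,m,K$, and condition on the shifts and on $(w_S)_{S\subset K}$. These data determine whether $K_m=K$, and they determine $\theta_m$ on that event. The coordinates $i=1,\dots,d$ remain independent.

For $S\not\subset K$, the vector $w_S-u_{|S|}$ has conditional mean zero. If $K$ has $n_j$ subsets of size $j$, the posterior mean for the uniform prior is
$$\mathbb E[u_j\mid(w_S)_{S\subset K}]=\frac1{n_j+2}\sum_{S\subset K,\,|S|=j}w_S .$$
Hence $2u_j-\sum_{S\subset K,\,|S|=j}(w_S-u_j)$ also has conditional mean zero.

Each quantity in (R1) and (R2) thus has the form $d^{-1/2}\sum_iv_iX_i$, with fixed $|v_i|\le\lambda$ and independent centered $|X_i|\le2^{T+1}$. By Hoeffding's inequality, its absolute value reaches $\tau$ with probability at most $2\exp(-\tau^2/(2\cdot4^{T+1}\lambda^2))$. The number of such quantities, over all $b,m,K$, does not depend on $\lambda$, $W$ or $d$. Choose $\lambda$ so that the total failure probability is at most $0.01$.

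**Condition (R3).** The $b$-runs do not depend on $\tau_*$. The failure probability is therefore at most $2^N(N+1)2^T\omega/\tau=0.01$.

**Corners.** Fix $b$ and all vectors $u_j,w_S$, and let the shifts vary. At a given query, each coordinate has one of four types: rising, falling, corner at a minimum, or corner at a maximum. Either corner type determines $a_i$. Each of the other types determines $v_i'$, and determines the value of tri modulo $1$.

Given the types, each sum $\sum_iw_{S,i}\operatorname{tri}(W\theta_i/\lambda+a_i)$ thus lies in a known coset of $\mathbb Z$ and has absolute value at most $Wd$. The response is determined by the types and by these sums for $S\subset K_m$. So each query has at most $4^d(2Wd+1)^{2^T}$ possible responses. The number of possible outputs is at most the $N$-th power of this.

For a fixed output, the coordinates are corners independently, each with probability at most $1/W$. The probability that some $b$-run outputs a point with at least $\beta d$ corners is therefore at most
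$$2^N\,4^{Nd}(2Wd+1)^{N2^T}\,2^dW^{-\beta d}\le2^{N-d}(2Wd+1)^{N2^T}.$$
This is below $0.01$ for large $d$.

**The true run.** Assume all these events and (6). By Lemma B.2 and induction on $m$, the true run equals the $b$-run in which $b_m$ is the true gate value at query $m$. At the output, $\gamma=\nabla\bar F(Av(\theta_{N+1}))$ therefore satisfies $|\gamma|\ge c_1$. Discarding the corners and using (6) and (7),
$$|\nabla F(\theta_{N+1})|^2\ge|A^\top\gamma|^2-4\beta\bar d\,|\gamma|^2\ge|\gamma|^2/8 .$$
This holds with probability at least $0.96$, which proves (ii) with $c_0=c_1/3$. ∎

## Appendix C. Proof of Theorem 4.5(b)

We hide the labels in an array of $R$ rows with $P$ cells each. One cell in each row is *marked*, uniformly and independently of everything else.

**Lemma C.1.** Suppose an adaptive procedure inspects at most $N_0$ cells, learning whether each is marked. It may also ask to be told the marked cell of any row. The expected number of marked cells that it first finds by inspection is at most $4N_0/P$.

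*Proof.* An unknown mark is uniform among the uninspected cells of its row. If at most $P/2$ cells of the row have been inspected, the next inspection finds it with probability at most $2/P$. All other marks found lie in rows with more than $P/2$ inspections, and there are at most $2N_0/P$ such rows. ∎

*Proof of Theorem 4.5(b).* For small $\epsilon$, put
$$\delta^2=\frac{100\epsilon}{c_0},\qquad T=\Big\lfloor\frac1{2C_0\delta^3}\Big\rfloor,\qquad P=\lfloor\delta^{-2q/(q-2)}\rfloor,\qquad a^2=P\delta^2 .$$
Then $a\ge1$ and $a^q\le P$. Take $B,f_\ell$ from Proposition 4.8. These functions and their derivatives are evaluated at $\theta/\delta$ below.

Set $\psi_\theta=1$ on $[0,\frac12]$. Divide $(\frac12,1]$ into $RP$ equal cells. On a cell in row $\ell$, let $\psi_\theta$ be the positive square root of
$$1+\delta^3B+\mathbf 1_{\text{marked}}\,a^2(1+\delta f_\ell).$$

**Moment bounds.** On unmarked cells, $\psi^2\in[\frac12,\frac32]$, and $\psi$ has gradient and Hessian bounded by an absolute constant $C$. On the marked cell of row $\ell$, we have $a^2/2\le\psi^2\le3a^2$ and
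$$|\nabla\psi|\le Ca(1+|\nabla f_\ell|),\qquad \|\nabla^2\psi\|\le Ca\big(1+|\nabla f_\ell|^2+\delta^{-1}\|\nabla^2f_\ell\|\big).$$
Each cell has measure $1/(2RP)$. Proposition 4.8(i) gives
$$\int\big(\psi^q+|\nabla\psi|^q\big)\le C\Big(1+\frac{a^q}P\Big)\le C,\qquad \int\|\nabla^2\psi\|^2\le C\Big(1+\frac{a^2}{P\delta^2}\Big)\le C .$$
Also,
$$\|\psi_\theta\|^2=1+\tfrac12\delta^2+\tfrac12\delta^3F(\theta/\delta)\in[\tfrac12,2].$$
Thus Condition 4.4 holds with an absolute constant.

**Hardness.** Since $L=-1/(2\|\psi_\theta\|)$,
$$|\nabla L(\theta)|=\frac{\delta^2|(\nabla F)(\theta/\delta)|}{8\|\psi_\theta\|^3}\ge\frac{\delta^2}{24}|(\nabla F)(\theta/\delta)| .$$
An algorithm with budget $(N_0,N)$ can be simulated with at most $N$ queries of the kind in Proposition 4.8. The simulator draws the marks itself. It uses label $\ell$ only when the algorithm evaluates in the marked cell of row $\ell$.

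Stop the simulation before it uses a $T$-th label. If $N_0\le TP/16$, Lemma C.1 and Markov's inequality show that this happens with probability at most $1/4$. By Proposition 4.8(ii), with probability at least $1/2$ the simulation is not stopped and $|(\nabla F)(\hat\theta/\delta)|\ge c_0$. Hence
$$\mathbb E|\nabla L(\hat\theta)|\ge c_0\delta^2/48>\epsilon$$
on average over the instances, and so for some instance.

Finally, $TP/16\ge\delta^{-2\kappa}/(128C_0)\ge(c/\epsilon)^\kappa$ for an absolute $c>0$. ∎

## Appendix D. Proof of Theorem 4.3(b)

Here $C$ may depend on the number of electrons. For small $\epsilon$, put
$$\alpha=\frac{20\epsilon}{c_0},\qquad \delta=\alpha^{2/q},\qquad T=\Big\lfloor\frac1{2C_0\alpha\delta}\Big\rfloor,\qquad P=\lceil\alpha^{-2}\rceil .$$
Then $\delta^2\le\alpha\le\delta$. Take $B,f_\ell$ from Proposition 4.8 with query bound $32N$, again evaluated at $\theta/\delta$.

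**The wave function.** Let $O\subset\mathbb R^{3N_e}$ be the open set where the first Cartesian coordinates of the electrons are strictly increasing and no electron is at a nucleus. Its images under permutations are disjoint and cover almost all of space. The potential $V$ is continuous on $O$, and $O$ contains arbitrarily large cubes on which $|V|\le1$.

For a closed cube $Q\subset O$, rescale $\prod_i\sin^4(\pi x_i)$ from the unit cube to $Q$ and extend it by zero. Antisymmetrize and normalize to obtain $b_Q$. Define
$$E_Q=\langle b_Q,Hb_Q\rangle,\qquad \mu_Q=\int|Hb_Q/b_Q|^4\,b_Q^2 .$$
The number $\mu_Q$ is finite because $(\sin^4x)''/\sin^4x=12\cot^2x-4$. If $|V|\le1$ on $Q$ and $b_Q$ has kinetic energy $k_Q\ge1$, scaling gives $|E_Q-k_Q|\le1$ and $\mu_Q\le Ck_Q^4$.

In the region $|V|\le1$, choose the following disjoint cubes. Two cubes $Q_-,Q_+$ have kinetic energies $1$ and $4$, so their energies satisfy $E_+-E_-\ge1$. A further $RP$ cubes, the cells, have kinetic energy $1/\delta$. Mark the cells as in Appendix C, and let $Q_\ell$ be the marked cell in row $\ell$.

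Tile the rest of $O$ by countably many closed cubes with disjoint interiors. To every cube, including those chosen above, assign a weight $0<c_Q\le\alpha^2/R$, independently of the marks, such that $\sum_Qc_Q(1+\mu_Q)\le1$. Put
$$U_\pm=1\pm\frac{\alpha\delta B}{E_+-E_-}\in[\tfrac12,\tfrac32],\qquad U_\ell=\frac{2\alpha^2+\alpha\delta^2f_\ell}R\in\Big[\frac{\alpha^2}R,\frac{3\alpha^2}R\Big].$$
Let $\psi_\theta$ be the combination of the $b_Q$ with positive coefficients for which
$$\psi_\theta^2=\sum_Qc_Qb_Q^2+U_+b_{Q_+}^2+U_-b_{Q_-}^2+\sum_\ell U_\ell b_{Q_\ell}^2.\tag{8}$$
It is antisymmetric and nonzero almost everywhere, and $2\le\|\psi_\theta\|^2\le4$. It lies in the domain of $H$, because $H$ is closed and local and $\sum_Qc_Q\|Hb_Q\|^2<\infty$. On $Q$ the local energy is $Hb_Q/b_Q$, which does not depend on $\theta$. Hence $\nabla H\psi/\psi=eo$.

**Moment bounds.** The first and second derivatives of $U_\pm$ are bounded, since $\alpha\sqrt T\le C$ and $\alpha/\delta\le1$. Together with the choice of $c_Q$, this bounds all contributions from outside the marked cells.

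The marked cell $Q_\ell$, with its permuted copies, has Born probability at most $2\alpha^2/R$. Conditionally on it, $\|e\|_4\le C/\delta$, and
$$|o|\le\frac\delta\alpha|\nabla f_\ell|,\qquad \Big\|\frac{\nabla^2\psi}\psi\Big\|\le\frac{\|\nabla^2f_\ell\|+|\nabla f_\ell|^2}\alpha .$$
By Proposition 4.8(i), the marked cells contribute at most the following amounts.

| Moment | Contribution |
|---|---|
| $\mathbb E\lvert e\rvert^q$ | $C\alpha^2\delta^{-q}=C$ |
| $\mathbb E\lvert o\rvert^4$ | $C\delta^4/\alpha^2\le C$ |
| $\mathbb E\lvert eo\rvert^2$ | $C\alpha^2\delta^{-2}(\delta/\alpha)^2=C$ |
| $\mathbb E\lVert\nabla^2\psi/\psi\rVert^2$ | $C\alpha^2\alpha^{-2}=C$ |

This proves Condition 4.1.

**The energy gradient.** The functions $b_Q$ have disjoint supports up to null sets, and $E_{Q_\ell}=1/\delta+O(1)$. Since $R^{-1}\sum_\ell|\nabla f_\ell|\le C$,
$$\nabla\langle\psi_\theta,H\psi_\theta\rangle=\alpha(\nabla F)(\theta/\delta)+O(\alpha\delta),\qquad \nabla\|\psi_\theta\|^2=O(\alpha\delta).$$
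Using $|L|\le C$, we obtain
$$|\nabla L(\theta)|\ge\frac\alpha4|(\nabla F)(\theta/\delta)|-C\alpha\delta.\tag{9}$$

**Simulation.** An extended evaluation needs at most one query, and needs a label only in a marked cell. To sample exactly from $p_\theta$, propose a term of (8) with probability proportional to its weight bound: $c_Q$, $2$, $2$ or $3\alpha^2/R$, respectively. Accept with probability equal to the true weight divided by that bound, and otherwise repeat. Then sample from the corresponding density $b_Q^2$.

Each proposal needs at most one query and is accepted with probability at least $1/4$. It needs a label with probability at most $\alpha^2$. Sampling therefore uses at most $4N_0\alpha^2$ labels in expectation, and we regard the marks of those labels as disclosed. Every other label is found by inspecting the cell of one of the $N_0$ configurations. By Lemma C.1, the expected total number of labels is at most $8N_0\alpha^2$. The expected number of queries is at most $4N$.

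Suppose $N_0\le T/(64\alpha^2)$. Stop the simulation before it uses a $T$-th label or exceeds $32N$ queries. By Markov's inequality, it is stopped with probability at most $1/4$. Proposition 4.8(ii) and (9) show that, for small $\epsilon$, the output satisfies $|\nabla L(\hat\theta)|\ge c_0\alpha/8$ with probability at least $1/2$.

Thus $\mathbb E|\nabla L(\hat\theta)|\ge c_0\alpha/16>\epsilon$ on some instance. Since $T/(64\alpha^2)\ge c\,\epsilon^{-3-2/q}$, the theorem follows. ∎
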